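\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{init}[theorem]{Initialization}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\hL}{\hat{\mathcal L}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}

\title{Depth and Nonlinearity, Not Data:\\ Hessian Cascades and Progressive Sharpening in Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian of a deep network has separated groups of large eigenvalues, a heavy tail, and a top eigenvalue that rises during training. Exact accounts of the Hessian along training have mostly been confined to linear networks. We give one for wide nonlinear networks of any depth $L$, with an odd activation such as $\tanh$, white Gaussian inputs and random initialization. Over any fixed training time, the weights, the loss and the Gauss--Newton matrix follow those of a deep \emph{linear} network with independent noise injected at every layer. This holds outside the lazy regime, and with far fewer samples than parameters.

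All three phenomena then arise on white data. At orthogonal weights the Gauss--Newton spectrum has exactly $L$ clusters away from zero. At the critical weight scale the first gap is of order $L$, and the other clusters obey a universal power law. From a zero readout, training sharpens the full Hessian without bound in the wide limit, and gradient descent with any small fixed step size reaches the edge of stability. For orthogonal initialization and $K$ outputs, exactly $K^2$ Gauss--Newton eigenvalues diverge, at the rate $t^{1-2^{1-L}}$.
\end{abstract}

\section{Introduction}

The curvature of the training loss determines which step sizes are usable and how fast first-order methods progress. Measurements of the Hessian of deep networks repeatedly find three features. Groups of large eigenvalues separate from the rest \cite{sagun,ghorbani,papyan}. The leading eigenvalues decay roughly as a power law \cite{xie}. The top eigenvalue, called the sharpness, rises until it meets the stability threshold $2/\eta$ of the step size $\eta$ \cite{cohen21}. This last effect, \emph{progressive sharpening}, is described in \cite{cohen25} as lacking a theoretical explanation.

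Such features are often attributed to structure in the data. Deng, Liao, Ouyang, Pang and Yang \cite{deng} showed that architecture suffices for the first one. For a balanced deep linear network, aligned with a rank-$r$ target on whitened data, $r^2$ eigenvalues are $L$ times larger than the other nonzero ones. Their experiment with $\tanh$ suggests that a gap survives nonlinearity, but their proof rests on the solvable linear dynamics of \cite{saxe,arora}. Other exact results on spectra and sharpening likewise concern linear networks or quadratic models \cite{singh,jsingh,marion,agarwala,yoo}.

For nonlinear networks, spectral theory has concentrated on random weights. It covers the Fisher spectrum for one hidden layer \cite{pw18}, its mean and largest eigenvalue at any depth \cite{karakida}, and the Fisher matrix of a single input \cite{hayase}. The tangent kernel spectrum is known when the sample size is proportional to the width \cite{fan}, and for two layers when it is quadratic in the width \cite{benigni}. The latter work leaves aside the diverging number of outliers. A perturbative expansion around linear networks appears in \cite{kuhn}. This leads to our question.

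\begin{center}
\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black,title=Key Question]
\textbf{Q1:} On white data, what is the Hessian of a deep \emph{nonlinear} network along training, and how much of it does the linear theory predict?
\end{tcolorbox}
\end{center}

\textbf{We show that for wide networks with odd activations, the linear theory becomes exact after one correction: each layer adds independent noise of an explicit variance.} The correction changes the spectrum qualitatively, and it breaks the conservation law that keeps linear networks balanced. Our contributions are as follows.

\begin{itemize}
\item \textbf{C1 (Training Equivalence):} The nonlinear network and its noisy linear companion have the same trajectory in Frobenius norm and the same Gauss--Newton matrix in operator norm (Theorem~\ref{thm:eq}).
\item \textbf{C2 (Hessian Cascade):} At orthogonal weights there are $L$ clusters, located at the eigenvalues of an explicit $L\times L$ matrix. For $\tanh$ the first gap is $\Theta(L)$ exactly when the weight scale is at most $1$. At scale $1$ the clusters follow a power law (Theorem~\ref{thm:cas}).
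\item \textbf{C3 (Progressive Sharpening):} Nonlinearity forces the sharpness to grow without bound. For orthogonal initialization we find the growth exponent, which depends only on the depth (Theorem~\ref{thm:sharp}).
\end{itemize}

Replacing an activation by a linear map plus noise is the Gaussian equivalence principle \cite{pw17,hulu}. It has been developed for deep \emph{untrained} features \cite{fan,schroeder,bosch} and for two-layer networks after one gradient step \cite{ba}. The closest static result is that of Fan and Wang \cite{fan}, who reduce the initial tangent kernel to a weighted sum of layer kernels. The closest dynamical result we know is \cite{hu}, where a two-layer network follows a linear regression model early in training. That model has a constant Hessian. Here every layer is trained, the depth is arbitrary, and the Hessian changes by an arbitrarily large factor.

\section{Preliminary}

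\noindent\textbf{Notation.} We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\odot$ for the entrywise product. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are listed with multiplicity. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. The depth $L\ge2$ and the output dimension $K$ are fixed while the width $n$ tends to infinity. ``With high probability'' means with probability tending to one.

\smallskip\noindent\textbf{Deep Nonlinear Neural Network.} Let $W^1,\dots,W^{L-1}\in\R^{n\times n}$ and $W^L\in\R^{K\times n}$. The network is
\[
h^0=x,\qquad z^l=W^lh^{l-1},\quad h^l=\phi(z^l)\quad(1\le l<L),\qquad F_W(x)=W^Lh^{L-1}.
\]

\noindent\textbf{Loss Function.} Let $\E$ denote expectation over the data with the weights fixed. Let $\E_N$ be the average over $N$ independent samples $(x,y)$, with $\E_\infty=\E$. We set
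\[
\cL(W)=\tfrac12\E_N|F_W(x)-y|^2,\qquad \Sigma_{yx}=\E[yx^\top],\qquad \cL_{\rm lin}=\tfrac12\E|y-\Sigma_{yx}x|^2 .
\]

\noindent\textbf{Gauss--Newton Decomposition.} The Hessian is $H=\nabla^2\cL=H_o+H_f$, where
\[
H_o=\sum_{i\le K}\E_N[\nabla_WF_i\,\nabla_WF_i^\top],\qquad H_f=\sum_{i\le K}\E_N[(F_i-y_i)\nabla_W^2F_i].
\]
The matrix $H_o$ does not involve the labels. It equals $H$ whenever the network fits them.

\begin{init}\label{init}
Fix $\sigma>0$ and $\sigma_{\rm out}\ge0$. Let $O_1,\dots,O_L$ be independent $n\times n$ matrices, independent of the data. Either all are Haar \emph{orthogonal}, or all are \emph{Gaussian} with independent $N(0,1/n)$ entries. Put $W_0^l=\sigma O_l$ for $l<L$. The readout $W_0^L$ consists of the first $K$ rows of $\sigma_{\rm out}O_L$.
\end{init}

\noindent\textbf{The Linear Companion.} With $\gamma\sim N(0,1)$, define
\[
q_1=\sigma^2,\quad q_{l+1}=\sigma^2\E\phi(\sqrt{q_l}\gamma)^2,\quad
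\alpha_l=\E\phi'(\sqrt{q_l}\gamma),\quad \beta_l^2=\E\phi(\sqrt{q_l}\gamma)^2-\alpha_l^2q_l .
\]
The recursion for $q_l$ is that of \cite{poole}. Let $\xi^l\sim N(0,I_n)$ be independent of each other and of everything else, and let $\E$ average over them too. The \emph{companion} network is
\[
\hat h^0=x,\qquad \hat z^l=W^l\hat h^{l-1},\qquad \hat h^l=\alpha_l\hat z^l+\beta_l\xi^l,\qquad \hat F_W=W^L\hat h^{L-1}.
\]
Put $B_l=W^L(\alpha_{L-1}W^{L-1})\cdots(\alpha_{l+1}W^{l+1})$, so that $B_{L-1}=W^L$. For white inputs the population loss of the companion is
\begin{equation}\label{eq:comp}
\hL(W)=\cL_{\rm lin}+\tfrac12\|B_0-\Sigma_{yx}\|_F^2+\tfrac12\sum_{l=1}^{L-1}\beta_l^2\|B_l\|_F^2 .
\end{equation}
Its population Hessian and Gauss--Newton matrix are $\hat H$ and $\hat H_o$.

\smallskip\noindent\textbf{Gradient Descent Dynamics.} The path $W_t$ is either gradient flow on $\cL$, or gradient descent with a fixed step size $\eta>0$. In the second case step $k$ occurs at time $k\eta$, and we interpolate linearly between steps. The path $\hat W_t$ is the same algorithm applied to $\hL$, from the same $W_0$.

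\section{Hessian Cascade and Sharpening Theory}

\subsection{Theorem Assumptions}

The first two assumptions are in force throughout. The third is used only for large-depth asymptotics.

\begin{assumption}[White Input]\label{as:data}
The input is $x\sim N(0,I_n)$. Each moment of $|y|$ is bounded uniformly in $n$. Either $N=\infty$, or $N\ge n^{1+\epsilon_0}$ for some fixed $\epsilon_0>0$.
\end{assumption}

\begin{assumption}[Odd Activation]\label{as:act}
The function $\phi\in C^3(\R)$ is odd, nondecreasing and not linear. Its first three derivatives are bounded.
\end{assumption}

\begin{assumption}[Tanh-Like Activation]\label{as:tanh}
In addition, $\phi$ is bounded, $|\phi(z)|<|z|$ for $z\ne0$, and $\phi(z)=z-bz^3+O(|z|^5)$ for some $b>0$.
\end{assumption}

\noindent\textbf{Remark.} The labels may depend on $x$ in any way and may be noisy. No alignment with the initialization is assumed. The sample size may be far below the number of parameters, which is of order $n^2$. Assumption~\ref{as:act} gives $\alpha_l,\beta_l>0$.

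\subsection{Main Result}

We first reduce the training of the nonlinear network to that of its companion.

\begin{theorem}[Training Equivalence]\label{thm:eq}
Use Initialization~\ref{init} and fix $T<\infty$. As $n\to\infty$, the following hold in probability.
\begin{enumerate}
\item \textbf{(Trajectory)} Uniformly in $t\le T$,
\[
\|W_t-\hat W_t\|_F+|\cL(W_t)-\hL(\hat W_t)|+\|\nabla\cL(W_t)-\nabla\hL(\hat W_t)\|_F\to0 .
\]
\item \textbf{(Gauss--Newton Matrix)} Uniformly in $t\le T$, $\ \|H_o(W_t)-\hat H_o(\hat W_t)\|\to0$.
\item \textbf{(Full Hessian)} Suppose $N=\infty$. For each $t$ and $\varepsilon>0$, the matrix $H(W_t)-\hat H(\hat W_t)$ has only $o(n)$ eigenvalues outside $[-\varepsilon,\varepsilon]$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Explain.} None of these norms is normalized by the dimension. By Weyl's inequality, part 2 locates every eigenvalue of $H_o$ up to $o(1)$. In part 3, the count $o(n)$ is negligible even next to the clusters below, which have size of order $n$. By \eqref{eq:comp}, the nonlinearity acts as a penalty on the partial products of a deep linear network. In particular, the network cannot beat the best linear predictor in bounded time.

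We next evaluate the spectrum at orthogonal weights, the full-rank analogue of the uniform spectral initialization of \cite{deng}. Define
\begin{equation}\label{eq:G}
s_l=\frac{q_l}{\sigma^2}\prod_{k=l}^{L-1}(\sigma\alpha_k)^2,\qquad \cG=\big(s_{\min(l,m)}\big)_{l,m=1}^L,\qquad \mu_j=\lambda_j(\cG).
\end{equation}

\begin{theorem}[Hessian Cascade]\label{thm:cas}
Use orthogonal initialization with $\sigma_{\rm out}=\sigma$.
\begin{enumerate}
\item \textbf{(Clusters)} We have $\mu_1>\dots>\mu_L>0$. For each $j$, exactly $Kn$ eigenvalues of $H_o(W_0)$ converge to $\mu_j$. All others converge to zero. The convergence is in probability, uniformly over the eigenvalues.
\item \textbf{(Depth-Dependent Gap)} Under Assumption~\ref{as:tanh}, with constants independent of $L$,
\[
\mu_1/\mu_2\asymp L\quad\text{if }\sigma\le1,\qquad\qquad \mu_1/\mu_2\asymp1\quad\text{if }\sigma>1 .
\]
\item \textbf{(Power Law)} Let Assumption~\ref{as:tanh} hold and $\sigma=1$. Put $\mathcal N_L(\lambda)=\#\{j:\mu_j\ge\lambda s_L\}$. For every $\lambda>0$,
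\begin{equation}\label{eq:law}
\lim_{L\to\infty}\frac{\mathcal N_L(\lambda)}{\log L}=\frac1\pi\sqrt{\Big(\frac1{6\lambda}-\frac14\Big)_+}.
\end{equation}
Moreover, for some $c>0$, $\mathcal N_L(\lambda)\asymp\lambda^{-1/2}\log(2L\sqrt\lambda)$ uniformly in $L$ and $\lambda\in[L^{-2},c]$.
\end{enumerate}
If the labels are $y=F_{W_0}(x)$, then $W_0$ is a global minimizer and these statements describe its full Hessian.
\end{theorem}

\noindent\textbf{Explain.} For the identity activation all $s_l$ coincide. Then $\cG$ has one nonzero eigenvalue, $L\sigma^{2(L-1)}$, which is the dominant eigenvalue of \cite{deng}. Each nonlinear layer adds one cluster. These clusters differ in origin from the bulk of \cite{deng}, which comes from rank-deficient weights. Part 3 says that $\mu_j$ decays as $j^{-2}$ up to a logarithmic factor, and the law \eqref{eq:law} is the same for all tanh-like activations. The reason is that $\cG^{-1}$ is a second-order difference operator in the layer index. An approximately block-tridiagonal inverse Fisher matrix was observed by Martens and Grosse \cite{kfac}.

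Finally we follow the spectrum through training.

\begin{theorem}[Progressive Sharpening]\label{thm:sharp}
Use Gaussian or orthogonal initialization with $\sigma_{\rm out}=0$, and suppose that $\liminf_n\|\Sigma_{yx}\|_F>0$. There are constants $C,\eta_0>0$ with the following properties.
\begin{enumerate}
\item \textbf{(Unbounded Sharpening)} For gradient flow and every $T$, with high probability,
\[
\int_0^T\lambda_1(H(W_t))^{-3}\,dt\le C .
\]
Hence the sharpness is below a level $\Lambda$ for a total time of at most $C\Lambda^3$.
\item \textbf{(Edge of Stability)} Let $\eta\le\eta_0$ and $\varepsilon\in(0,1)$. With high probability, $\lambda_1(H(W_t))$ exceeds $(2-\varepsilon)/\eta$ somewhere on the interpolated path of the first $C\varepsilon^{-1}\eta^{-4}$ steps of gradient descent.
\item \textbf{(Dominant Space)} Consider gradient flow from orthogonal initialization. Suppose that the $K$ singular values of $\Sigma_{yx}$ are positive and independent of $n$. For each $t\ge1$, with high probability,
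\[
\lambda_j(H_o(W_t))\asymp t^{\,1-2^{1-L}}\ \ (j\le K^2),\qquad \lambda_{K^2+1}(H_o(W_t))\asymp1,\qquad \cL(W_t)-\cL_{\rm lin}\asymp t^{-1/2},
\]
with constants independent of $t$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Explain.} The nonlinear part of each layer acts as noise of fixed size. The network suppresses it by amplifying the signal in the hidden layers and shrinking the readout. This always lowers the loss, and it raises the curvature in the readout weights. So the dominant space keeps the squared dimension found in \cite{deng}, but its gap grows with time. With the identity activation, the spectrum in part 3 stays bounded (see \eqref{eq:bal}).

\smallskip\noindent\textbf{Proof Sketch.} Rotating each hidden layer by an independent Haar matrix preserves the law of $W_0$ and commutes with the training of the companion. Thus $\hat W_t$ is a random rotation of weights that are independent of the rotations, however strongly training has correlated the layers. At such a point we compare the forward passes using spherical harmonics (Lemma~\ref{lem:fwd}) and the backward passes by conditioning (Lemma~\ref{lem:bwd}). Oddness makes the loss smooth with constants independent of the width (Lemma~\ref{lem:smooth}), so Gr\"onwall's inequality transfers the comparison to $W_t$. The other two theorems are then statements about \eqref{eq:comp}.

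\section{Worked Example}

Take $\phi=\tanh$, $L=2$ and $\sigma=1$, so that $\alpha_1^2\approx0.367$ and $\beta_1^2\approx0.027$. Here $s_1=\alpha_1^2$ and $s_2=\alpha_1^2+\beta_1^2$. Theorem~\ref{thm:cas} gives $Kn$ eigenvalues near $0.748$ and $Kn$ near $0.013$.

Now train one output from a zero readout, with $\|\Sigma_{yx}\|=\rho$. The companion reduces to gradient flow on
\[
\tfrac12(\alpha_1w_1w_2-\rho)^2+\tfrac12\beta_1^2w_2^2 .
\]
Along it, $\frac{d}{dt}(w_1^2-w_2^2)=2\beta_1^2w_2^2$ and $\alpha_1w_1w_2\to\rho$. The top Gauss--Newton eigenvalue is therefore asymptotic to $\alpha_1^2w_1^2\sim2\alpha_1\beta_1\rho\sqrt t$.

\smallskip\noindent\textbf{Discussion Beyond Theoretical Setup.} The width tends to infinity before the time or the depth does, and we prove no rate in $n$. The theorems do not describe the later stage in which nonlinear parts of the target are learned. They exclude ReLU, whose nonzero mean breaks Lemma~\ref{lem:smooth}. Away from interpolation we determine the full Hessian only up to $o(n)$ eigenvalues, although the lower bounds in parts 1 and 2 of Theorem~\ref{thm:sharp} are for the full Hessian. We identify one sufficient cause of sharpening, and structured data may supply others.

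\section{Conclusion}

On white data, a wide network with an odd activation trains like a deep linear network with noise at every layer. The linear part accounts for the eigenvalue proportional to depth. The noise adds a cascade of further clusters, with a power law at criticality, and drives the sharpness up to the edge of stability. None of these effects requires imbalance in the data.

\appendix
\section{Proof of Main Theorems}

\subsection{Notation and Problem Setup}

Constants $c,C$ never depend on $n$ or $N$. The symbol $\EE$ averages over all randomness. We use the Gaussian Poincar\'e inequality and the concentration of Lipschitz functions in Gaussian space and on the sphere. When a hypothesis holds only in probability, we pass to almost surely convergent subsequences and condition. Until Section~\ref{sec:finite} we take $N=\infty$.

For orthogonal matrices $Q_1,\dots,Q_{L-1}$, with $Q_0=I_n$ and $Q_L=I_K$, define
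\[
(Q\cdot M)^l=Q_lM^lQ_{l-1}^\top .
\]
This is an isometry of parameter space, and it preserves $\hL$. Call a deterministic sequence of weights $M=M(n)$ \emph{admissible} if the norms $\|M^l\|$ are bounded and its companion satisfies $\E|\hat z^l|^2/n\to q_l$ for every $l<L$.

Fix an output coordinate and omit its index. Let $g^l=\partial F/\partial h^l$ and $\delta^l=\partial F/\partial z^l$. Then $\delta^L$ is a coordinate vector of $\R^K$, and
\[
g^{l}=(W^{l+1})^\top\delta^{l+1},\qquad \delta^l=\phi'(z^l)\odot g^l\qquad(l<L).
\]
The companion's vectors $\hat g^l$ and $\hat\delta^l=\alpha_l\hat g^l$ do not depend on the input. With dots denoting derivatives in a direction $\Delta$ of parameter space,
\begin{align}
DF[\Delta]&=\sum_l(\delta^l)^\top\Delta^lh^{l-1},\label{eq:D1}\\
D^2F[\Delta,\Delta]&=2\sum_l(\delta^l)^\top\Delta^l\dot h^{l-1}+\sum_{l<L}(g^l)^\top\big(\phi''(z^l)\odot\dot z^l\odot\dot z^l\big).\label{eq:D2}
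\end{align}
Suppose that the weights have bounded operator norms. Then $z^l,h^l$ are odd $C$-Lipschitz functions of $x$, while $g^l,\delta^l$ are even and have length at most $C$. Differentiating the backward recursion gives
\begin{equation}\label{eq:grad}
\|\nabla_x\delta^l\|\le C\max_{l\le k<L}\|g^k\|_\infty .
\end{equation}

\begin{lemma}[Width-Free Smoothness]\label{lem:smooth}
On the set $\{\max_l\|W^l\|\le R\}$, the losses $\cL,\hL$ and their first three derivatives are bounded by $C(R)$, with parameter space carrying the Frobenius norm. The maps $H_o,\hat H_o$ are $C(R)$-Lipschitz into the operator norm. Adding a deterministic sequence of bounded Frobenius norm preserves admissibility.
\end{lemma}

\begin{proof}
Each $u^\top h^l$ is odd, hence centered, and is $C|u|$-Lipschitz. So $\|u^\top h^l\|_{L^p}\le C_p|u|$. Minkowski's inequality over the rows of a matrix $U$ gives, for $p\ge2$,
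\begin{equation}\label{eq:rows}
\big\||Uh^l|\big\|_{L^p}\le C_p\|U\|_F .
\end{equation}
In particular $F$ has bounded moments, since $\|W^L\|_F\le\sqrt KR$. Put
\[
m(\Delta)=\|\Delta\|_F+\sum_l|\Delta^lh^{l-1}| .
\]
The $k$th derivative of $z^l$ in direction $\Delta$ is $k\Delta^l(h^{l-1})^{(k-1)}+W^l(h^{l-1})^{(k)}$. The chain rule, the inequality $|u\odot v|\le|u||v|$ and induction on $l$ bound the $k$th derivatives of $z^l,h^l,F$ by $Cm(\Delta)^k$ for $1\le k\le3$. By \eqref{eq:rows}, their $L^p$ norms are at most $C_p\|\Delta\|_F^k$. This proves the bounds for $\cL$ and $H_o$.

The same proof applies to the companion, viewed as a function of $(x,\xi)$. It also shows that a bounded perturbation changes $\hat z^l$ by $O(1)$ in $L^2$, which gives the last claim.
\end{proof}

\subsection{The Forward Pass}

We recall three facts about spherical harmonics \cite{atkinson}. Let $P_j$ be the Gegenbauer polynomial of degree $j$ for $S^{n-1}$, with $P_j(1)=1$. First, the average of a degree-$j$ harmonic $Y$ over the equator orthogonal to $w$ is $P_j(0)Y(w)$. Second, the $L^2$-normalized zonal harmonics of degree $j$ with poles $u,v$ have inner product $P_j(u^\top v)$. Third,
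\begin{equation}\label{eq:lap}
P_j(\rho)=\EE\big(\rho+\mathrm i\sqrt{1-\rho^2}\,s\big)^j,
\end{equation}
where $s$ is one coordinate of a uniform point of $S^{n-2}$. The first fact lets us compare orthogonal pairs with independent pairs, as in \cite{klartag}.

\begin{lemma}\label{lem:haar}
Let $w_1,\dots,w_n$ be the rows of a Haar orthogonal matrix. Let $f$ be a square-integrable vector-valued function on $S^{n-1}$, with harmonic components $f_j$ and mean $f_0$. Then
\begin{align}
\EE\Big|\sum_if(w_i)-nf_0\Big|^2&\le2n\|f\|_{L^2}^2,\label{eq:h1}\\
\EE\langle f(w_1),f(w_2)\rangle&\le|f_0|^2+Cn^{-2}\|f_4\|_{L^2}^2+Cn^{-4}\|f\|_{L^2}^2.\label{eq:h2}
\end{align}
\end{lemma}

\begin{proof}
Given $w_1$, the row $w_2$ is uniform on the equator orthogonal to it. Hence $\EE\langle f(w_1),f(w_2)\rangle=\sum_jP_j(0)\|f_j\|_{L^2}^2$. By \eqref{eq:lap}, $P_j(0)=\mathrm i^j\EE s^j$. For $j\ge1$ its modulus is at most $1/(n-1)$, which gives \eqref{eq:h1}. It vanishes for odd $j$, is negative for $j=2,6$, is $O(n^{-2})$ for $j=4$, and has modulus at most $\EE s^8=O(n^{-4})$ for $j\ge8$. This gives \eqref{eq:h2}.
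\end{proof}

The next lemma shows that the nonlinear part of each layer has the second moments of fresh noise. Write $\psi_l(z)=\phi(z)-\alpha_lz$.

\begin{lemma}\label{lem:fwd}
Let $M$ be admissible, let the $Q_l$ be independent Haar matrices, and let $W=Q\cdot M$. The second-moment matrices of $(y,h^0,\dots,h^{L-1})$ and $(y,\hat h^0,\dots,\hat h^{L-1})$ differ by $o(1)$ in operator norm, in probability.
\end{lemma}

\begin{proof}
We add one layer at a time. Condition on $Q_1,\dots,Q_{l-1}$, and put $Z=M^lQ_{l-1}^\top h^{l-1}$ and $G=(y,h^0,\dots,h^{l-1})$. Neither depends on $Q_l$, and $\|\E GG^\top\|\le C$. By induction and admissibility, $\E|Z|^2/n\to q_l$. Since $h^l=\alpha_lW^lh^{l-1}+\psi_l(Q_lZ)$, it suffices to prove
\begin{equation}\label{eq:goal}
\big\|\E[\psi_l(Q_lZ)\psi_l(Q_lZ)^\top]-\beta_l^2I\big\|\to0,\qquad \big\|\E[\psi_l(Q_lZ)G^\top]\big\|\to0 .
\end{equation}
Let $w_i$ be the rows of $Q_l$, and let $w$ be uniform on the sphere.

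\emph{Step 1: removing degree one.} For fixed $x$, the degree-one component of $w\mapsto\phi(w^\top Z)$ is $a(x)w^\top Z$, where
\[
a(x)=\E_w[\phi(w^\top Z)\,w^\top Z]\big/\E_w(w^\top Z)^2
\]
(put $a=0$ if $Z=0$). The function $a$ is bounded. It tends to $\alpha_l$ in probability, because $|Z|^2/n\to q_l$. Put $\chi_x(w)=\phi(w^\top Z)-a(x)w^\top Z$. By H\"older's inequality and \eqref{eq:rows}, the second-moment matrix of $(a-\alpha_l)Q_lZ$ has norm $o(1)$. We may therefore replace $\psi_l(Q_lZ)$ by $(\chi_x(w_i))_i$ in \eqref{eq:goal}.

\emph{Step 2: a kernel bound.} Primes denote quantities evaluated at an independent sample. Let $\rho$ be the cosine of the angle between $Z$ and $Z'$. The variable $Z^\top Z'/|Z'|$ has bounded moments, and $|Z|\ge c\sqrt n$ outside an event of exponentially small probability. Hence $\|\rho\|_{L^p}\le C_pn^{-1/2}$.

The function $\chi_x$ is zonal and has only odd degrees $j\ge3$. The complex number in \eqref{eq:lap} has modulus at most $\min(1,|\rho|+|s|)$, so $|P_j(\rho)|\le C(|\rho|^3+n^{-3/2})$ for all these degrees. By Cauchy--Schwarz, the kernel $k(x,x')=\E_w[\chi_x(w)\chi_{x'}(w)]$ satisfies
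\[
|k|\le Cn^{-1}|Z||Z'|\,(|\rho|^3+n^{-3/2}),\qquad\text{so}\qquad \|k\|_{L^2}\le Cn^{-3/2}.
\]

\emph{Step 3: the Gram matrix.} Let $\Gamma_{ij}=\E[\chi_x(w_i)\chi_x(w_j)]$. The map $w\mapsto\chi_\cdot(w)$ is $C$-Lipschitz into $L^2$, and the mean of its squared norm tends to $\beta_l^2$. Concentration on the sphere and a union bound give $\max_i|\Gamma_{ii}-\beta_l^2|\to0$.

For the other entries, apply \eqref{eq:h2} to $f=\chi_x\chi_{x'}$ and average over $x,x'$:
\[
\EE\,\Gamma_{12}^2\le Cn^{-3}+Cn^{-2}\,\E_{x,x'}\|f_4\|_{L^2}^2 .
\]
The function $f$ depends only on the two coordinates of $\sqrt n\,w$ in a plane containing $Z$ and $Z'$. By invariance under the rotations fixing that plane, $f_4$ is a polynomial of degree at most four in those coordinates. So $\|f_4\|_{L^2}$ is at most the norm of the projection of $f$ onto such polynomials.

Consider any sequence with $|Z|^2/n\to q_l$, $|Z'|^2/n\to q_l$ and $\rho\to0$. The two coordinates converge, with all moments, to independent standard Gaussians $\gamma_1,\gamma_2$, and $f$ converges to $\psi_l(\sqrt{q_l}\gamma_1)\psi_l(\sqrt{q_l}\gamma_2)$. Each factor has only Hermite degrees at least three, so the product is orthogonal to all polynomials of degree at most five. The Gram matrix of the monomials has a nonsingular limit. Hence $\|f_4\|_{L^2}\to0$. The bound $\|f\|_{L^2}\le C|Z||Z'|/n$ gives uniform integrability. Thus $\EE\sum_{i\ne j}\Gamma_{ij}^2\to0$, which proves the first half of \eqref{eq:goal}.

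\emph{Step 4: the cross term.} Let $v(w)=\E[\chi_x(w)G]$. For a unit vector $u$,
\[
\E_w(u^\top v)^2=\E[k\,(u^\top G)(u^\top G')]\le Cn^{-3/2},\qquad
\E_w|v|^2=\E[k\,G^\top G']\le\|k\|_{L^2}\|\E GG^\top\|_F\le C/n .
\]
The map $v$ is $C$-Lipschitz, so concentration gives $\E_w|v|^4\le Cn^{-2}$. Applying \eqref{eq:h1} to $vv^\top$ yields
\[
\EE\Big\|\sum_iv(w_i)v(w_i)^\top\Big\|\le n\|\E_wvv^\top\|+(2n\,\E_w|v|^4)^{1/2}\le Cn^{-1/2}.
\]
This proves the second half of \eqref{eq:goal}.
\end{proof}

\subsection{The Backward Pass}

The vector $\delta^l-\hat\delta^l$ need not be short. We show instead that, as $x$ varies, it is spread over many directions.

\begin{lemma}\label{lem:bwd}
In the setting of Lemma~\ref{lem:fwd}, for $1\le l<L$, the following tend to zero in probability:
\[
\text{\rm(a)}\ \|g^l\|_\infty,\qquad
\text{\rm(b)}\ \big\|\E[(\delta^l-\hat\delta^l)(\delta^l-\hat\delta^l)^\top]\big\|,\qquad
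\text{\rm(c)}\ \sup_{\|U\|_F\le1}\E\big[(\delta^l-\hat\delta^l)^\top Uh^{l-1}\big]^2 .
\]
In {\rm(a)} the probability is over both $Q$ and $x$.
\end{lemma}

\begin{proof}
We prove (a) and (b) by downward induction, dropping the index $l$ from $z,h,g,\hat g,\delta,\hat\delta,\psi$. Put
\[
e=g-\hat g=(W^{l+1})^\top(\delta^{l+1}-\hat\delta^{l+1}).
\]
For $l=L-1$ this is zero. In general, $\|\E ee^\top\|\to0$ by induction. Let $z',h',e',\delta'$ correspond to an independent input $x'$, and let $S=\operatorname{span}(z,z',h,h',\hat g)$. If $\hat g=0$, omit it below.

\emph{Step 1: $e$ and $e'$ are almost orthogonal to $S$ and to each other.} We have $(z,z',\hat g)=Q_l(Z,Z',d)$, where $d$ is the deterministic backward vector of the companion at $M$. The vectors $Z,Z',d$ are independent of $Q_l$, and their directions are asymptotically orthogonal. So the empirical law of $(z_i,z_i',\sqrt n\,\hat g_i/|\hat g|)$ converges, with second moments, to that of three independent centered Gaussians with variances $q_l,q_l,1$. Hence $S$ has the basis
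\[
z/\sqrt n,\quad z'/\sqrt n,\quad \psi(z)/\sqrt n,\quad \psi(z')/\sqrt n,\quad \hat g/|\hat g|,
\]
whose Gram matrix tends to the invertible matrix $\operatorname{diag}(q_l,q_l,\beta_l^2,\beta_l^2,1)$.

Since $\|\E ee^\top\|\to0$, the inner product of $e$ with any bounded vector that does not depend on $x$ tends to zero. This covers $z'/\sqrt n$, $h'/\sqrt n$, $\hat g/|\hat g|$ and $e'$. For $u\in\{z,h\}$, the function $e^\top u$ is odd in $x$. The Poincar\'e inequality, \eqref{eq:grad} and (a) for the later layers give
\[
\E(e^\top u)^2\le C+C\,\E\Big[|u|^2\max_{l<k<L}\|g^k\|_\infty^2\Big]=o(n).
\]
So the projection of $e$ onto $S$ tends to zero. By symmetry, so does that of $e'$.

\emph{Step 2: conditioning.} We use the Haar conditioning technique, as in \cite{vamp}. Condition on $x,x'$ and all $Q_k$ with $k\ne l$. Then reveal $Q_l(Z,Z',d)$, which determines $h$ and $h'$. Finally reveal $Q_l^\top h$ and $Q_l^\top h'$. The conditional law of $Q_l$ is uniform among the orthogonal matrices satisfying these linear constraints. That is, $Q_l$ is known on the subspace $Q_l^\top S$, and is a uniformly random isometry from the orthogonal complement of that subspace onto $S^\perp$.

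The later layers depend on $Q_l$ only through $Q_l^\top h$ and $Q_l^\top h'$. So $Q_l^\top e$ and $Q_l^\top e'$ have been revealed. By Step 1, up to $o(1)$ in length, $(e,e')$ is therefore a uniformly rotated pair of bounded orthogonal vectors in $S^\perp$. Consequently
\[
\|e\|_\infty\to0,\qquad u^\top e\to0,\qquad u^\top e'\to0,\qquad e^\top De'\to0
\]
for every revealed vector $u$ and matrix $D$ of bounded norm. Since $\|\hat g\|_\infty=\|Q_ld\|_\infty\to0$, we obtain (a).

Next, $\delta-\hat\delta=\psi'(z)\odot\hat g+\phi'(z)\odot e$, where $\psi'$ and $\phi'$ denote derivatives. Hence
\[
(\delta-\hat\delta)^\top(\delta'-\hat\delta)=\sum_i\psi'(z_i)\psi'(z_i')\,\hat g_i^2+o(1)\to0,
\]
by the limiting law in Step 1 and $\E\psi'(\sqrt{q_l}\gamma)=0$. The left side is bounded. Its mean square over $x,x'$ is the squared Frobenius norm of the matrix in (b). This proves (b) and closes the induction.

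\emph{Step 3: proof of {\rm(c)}.} The function $(\delta-\hat\delta)^\top Uh^{l-1}$ is odd. By the Poincar\'e inequality and \eqref{eq:grad}, its second moment is at most
\[
C\,\E|U^\top(\delta-\hat\delta)|^2+C\,\E\Big[|Uh^{l-1}|^2\max_{l\le k<L}\|g^k\|_\infty^2\Big].
\]
The first term is $o(1)\|U\|_F^2$ by (b). So is the second, by (a), \eqref{eq:rows} and Cauchy--Schwarz.
\end{proof}

Combining the two passes gives the comparison at a single point.

\begin{lemma}\label{lem:static}
In the setting of Lemma~\ref{lem:fwd}, at $W=Q\cdot M$ and in probability,
\[
|\cL-\hL|+\|\nabla\cL-\nabla\hL\|_F+\|H_o-\hat H_o\|\to0 .
\]
For each $\varepsilon>0$, the matrix $H-\hat H$ has $o(n)$ eigenvalues outside $[-\varepsilon,\varepsilon]$.
\end{lemma}

\begin{proof}
By \eqref{eq:D1} and Lemma~\ref{lem:bwd}(c), uniformly over $\|\Delta\|_F\le1$,
\[
DF[\Delta]=\sum_l(\hat\delta^l)^\top\Delta^lh^{l-1}+o(1)\quad\text{in }L^2 .
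\]
Up to this error, $F-y$ and $DF[\Delta]$ are linear forms in $(y,h^0,\dots,h^{L-1})$ with coefficient vectors of bounded length. The companion's quantities are the same forms in $(y,\hat h^0,\dots,\hat h^{L-1})$. The first claim now follows from Lemma~\ref{lem:fwd}.

Let $\cS^\perp$ be the space of $\Delta$ with $(\Delta^l)^\top\hat\delta^l=0$ for all layers and outputs. Its orthogonal complement $\cS$ has dimension at most $LKn$, and is the image under $Q$ of a deterministic subspace. Let $P$ be the projection onto $\cS$.

On $\cS^\perp$, both $D\hat F[\Delta]$ and $D^2\hat F[\Delta,\Delta]$ vanish. For unit $\Delta\in\cS^\perp$, the length $|(\Delta^l)^\top\delta^l|$ is bounded, and by Lemma~\ref{lem:bwd}(b) it is uniformly $o(1)$ in every $L^p$ with $p<\infty$. By \eqref{eq:D2} and Lemma~\ref{lem:bwd}(a), $D^2F[\Delta,\Delta]$ is then uniformly $o(1)$ in $L^2$. So is $DF[\Delta]$, by the display above. Thus $\|(I-P)(H-\hat H)(I-P)\|\to0$.

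Now let $\Delta$ be any deterministic sequence of unit directions, and fix $s\in(0,1)$. Both $M$ and $M+s\Delta$ are admissible. Subtracting the gradient comparisons at these two points and using Lemma~\ref{lem:smooth} gives
\[
\|(H-\hat H)(Q\cdot\Delta)\|_F\le Cs+o(1).
\]
The left side is bounded, and $s$ and the sequence are arbitrary. So $\sup_\Delta\EE\|(H-\hat H)(Q\cdot\Delta)\|_F^2\to0$. Summing over an orthonormal basis of $\cS$ gives $\EE\|(H-\hat H)P\|_F^2=o(n)$. Therefore $H-\hat H$ is the sum of a symmetric matrix of operator norm $o(1)$ and one of squared Frobenius norm $o(n)$. The second claim follows.
\end{proof}

\subsection{Finite Samples and the Training Trajectory}\label{sec:finite}

\begin{lemma}\label{lem:sample}
Let $V$ be weights independent of the sample, with $\max_l\|V^l\|\le R$. At $V$, the quantities $\cL,\nabla\cL,H_o$ differ from their population versions by $o(1)$ in expected absolute value, Frobenius norm and operator norm respectively. There is also a random variable $\Xi$, with each moment bounded in terms of $R$, such that whenever $\|W-V\|_F=\theta\le1$,
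\[
|\cL(W)-\cL(V)|+\|\nabla\cL(W)-\nabla\cL(V)\|_F\le\Xi\theta,\qquad \|H_o(W)-H_o(V)\|\le\Xi\,(\theta+n/N)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $N=\infty$ this is Lemma~\ref{lem:smooth}, so let $N$ be finite. Since $\|\nabla_WF\|_F\le C|x|$, the loss and the gradient have total variance $O(n/N)$. For $H_o$ we use Rudelson's inequality \cite[Theorem 5.48]{vershynin}: for independent copies $v_a$ of a random vector $v\in\R^D$,
\[
\EE\|\E_Nvv^\top-\E vv^\top\|\le C\big(\|\E vv^\top\|^{1/2}\tau^{1/2}+\tau\big),\qquad \tau=N^{-1}\log(2D)\,\EE\max_a|v_a|^2 .
\]
For $v=\nabla_WF$ we have $\|\E vv^\top\|\le C$ and $\tau\le C(n+\log N)\log n/N\to0$.

Below, $\Xi$ may change from line to line. Let $h_a$ be the features of sample $a$ in one layer at $V$. These are independent and sub-Gaussian. For a unit vector $u$ and a set $I$ of samples, $\sum_{a\in I}(u^\top h_a)^2$ exceeds $C(|I|+s)$ with probability at most $e^{-s}$. A union bound over all $I$ and a $1/4$-net of the sphere gives
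\[
\Big\|\sum_{a\in I}h_ah_a^\top\Big\|\le\Xi\big(n+|I|\log(eN/|I|)\big)\le\Xi\big(n+|I|^{3/4}N^{1/4}\big)\quad\text{for all }I .
\]
Let $\omega_a\ge0$ be arbitrary weights, with $\bar\omega^2=\E_N\omega^2$. The set $\{a:\omega_a>s\}$ has at most $N\min(1,\bar\omega^2/s^2)$ elements. Integrate over $s$. With $m$ as in Lemma~\ref{lem:smooth}, evaluated at $V$, we get
\begin{equation}\label{eq:weighted}
\E_N[\omega\,m(U)^2]\le\Xi\Big(\bar\omega+\frac nN\max_a\omega_a\Big)\|U\|_F^2\quad\text{for all $\omega$ and all directions $U$.}
\end{equation}

Put $\Delta=W-V$. On each sample, the layer recursions show that $z^l,h^l,F$ change by at most $Cm(\Delta)$ between $V$ and $W$, and that $\delta^l$ changes by at most $C\min\{1,m(\Delta)\}$. By \eqref{eq:D1}, for unit $U$,
\begin{equation}\label{eq:dF}
|DF_W[U]-DF_V[U]|\le C\min\{1,m(\Delta)\}\,m(U)+Cm(\Delta)\le Cm(\Delta)m(U).
\end{equation}
Also $|DF_W[U]|\le C(m(U)+m(\Delta))$. The changes in the loss and in its derivative along $U$ are therefore at most
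\[
C\,\E_N\big[(1+|F_V-y|)\,m(\Delta)m(U)+m(\Delta)^2\big].
\]
Apply Cauchy--Schwarz and \eqref{eq:weighted} with $\omega=1+|F_V-y|$. All moments of $\omega$ are bounded and $N\ge n^{1+\epsilon_0}$, so $(n/N)\max_a\omega_a$ has bounded moments. This gives the first inequality.

For the second, apply \eqref{eq:weighted} with $\omega=\min\{1,m(\Delta)\}^2$, for which $\bar\omega\le\Xi\theta$. The first bound in \eqref{eq:dF} then has empirical mean square at most $\Xi(\theta+n/N)$, and Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:eq}]
The law of $W_0$ is invariant under the rotations. We may thus write $W_0=Q\cdot M_0$, where $M_0$ has the same law and the Haar matrices $Q_l$ are independent of it.

The weights $M_0$ satisfy the admissibility conditions in probability. This is immediate for orthogonal layers. A Gaussian layer has bounded norm with high probability, and satisfies $n^{-1}\operatorname{tr}(M^l_0A(M^l_0)^\top)=\sigma^2n^{-1}\operatorname{tr}A+o(1)$ for every independent $A$ of bounded norm. We condition on $M_0$.

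Let $M_t$ be the companion's trajectory from $M_0$. Since the rotation is an isometry preserving $\hL$, we have $\hat W_t=Q\cdot M_t$. Moreover $\|M_t-M_0\|_F\le C_T$ for $t\le T$. For the flow this follows from $\int\|\dot M_t\|_F^2\,dt\le\hL(M_0)$. For gradient descent it follows by applying Lemma~\ref{lem:smooth} finitely many times. So each $M_t$ is admissible, and $t\mapsto M_t$ is $C_T$-Lipschitz. Note also that $\hat W_t$ does not depend on the sample.

Let $\zeta_t=\|\nabla\cL(\hat W_t)-\nabla\hL(\hat W_t)\|_F$, and let $\Xi_t$ be given by Lemma~\ref{lem:sample} at $V=\hat W_t$. By Lemmas~\ref{lem:smooth}, \ref{lem:static} and \ref{lem:sample}, $\EE\zeta_t$ is uniformly bounded and tends to zero for each $t$. Until $\|W_t-\hat W_t\|_F$ reaches $1$, Gr\"onwall's inequality gives
\[
\|W_t-\hat W_t\|_F\le\exp\Big(\int_0^T\Xi_s\,ds\Big)\int_0^T\zeta_s\,ds .
\]
The right side tends to zero in probability, so with high probability the bound holds on all of $[0,T]$. For gradient descent, replace the integrals by sums over the steps.

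At each fixed $t$, the remaining claims follow from Lemmas~\ref{lem:static} and \ref{lem:sample}, together with the third-derivative bound of Lemma~\ref{lem:smooth} for part 3. For uniformity in $t$, apply Lemma~\ref{lem:sample} on a grid of mesh $s$. By the fourth-moment bound, the largest $\Xi_t$ on the grid has mean $O(s^{-1/4})$. So the additional error between grid points is $O(s^{1/4})+o(1)$ in probability. Now let $s\to0$.
\end{proof}

\subsection{The Cascade}

\begin{proof}[\bf Proof of Theorem~\ref{thm:cas}]
\emph{Part 1.} By Theorem~\ref{thm:eq} it suffices to diagonalize $\hat H_o(W_0)$. The labels play no role. Orthogonal changes of basis in the input and hidden layers preserve its spectrum, so we may assume that $W^l=\sigma I$ for $l<L$ and $W^L=\sigma(I_K\ 0)$. With $d_l=\prod_{k=l}^{L-1}\sigma\alpha_k$,
\[
D\hat F_i[\Delta]=\sum_{j\le n}\sum_{l\le L}d_l\,\Delta^l_{ij}\,\hat h_j^{l-1}.
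\]
Different coordinates $j$ are independent and centered. For $l\le m$ we have $\E[\hat h_j^{l-1}\hat h_j^{m-1}]=\sigma^{-2}q_ld_l/d_m$. So $\hat H_o$ is the direct sum of a zero matrix and $Kn$ copies of $\cG$, one for each pair $(i,j)$.

By \eqref{eq:G}, $s_{l+1}/s_l=1+\kappa_l$ with $\kappa_l=\beta_l^2/(\alpha_l^2q_l)>0$. Hence $\cG$ is the covariance of Brownian motion at increasing positive times. It is positive definite, and
\begin{equation}\label{eq:inv}
u^\top\cG^{-1}u=\frac{u_1^2}{s_1}+\sum_{l<L}\frac{(u_{l+1}-u_l)^2}{s_l\kappa_l}.
\end{equation}
A symmetric tridiagonal matrix with nonzero off-diagonal entries has simple spectrum. This proves part 1.

\emph{Part 2.} Under Assumption~\ref{as:tanh}, the Hermite expansion gives, for small $q_l$,
\[
q_{l+1}=\sigma^2\big(q_l-6bq_l^2+O(q_l^3)\big),\qquad \kappa_l=6b^2q_l^2\,(1+O(q_l)).
\]
If $\sigma<1$, then $q_l\le\sigma^{2l}$. If $\sigma=1$, then $q_l$ decreases to zero and $1/q_{l+1}-1/q_l\to6b$, so
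\begin{equation}\label{eq:kappa}
\kappa_l\sim\frac1{6l^2}.
\end{equation}
In both cases $\kappa_l\le Cl^{-2}$, so $s_1\asymp s_L$. All entries of $\cG$ are then comparable, and $\mu_1\asymp Ls_L$. If $\sum_lu_l=0$, Hardy's inequality gives
\[
u^\top\cG u=\sum_{l<L}s_l\kappa_l\Big(\sum_{m\le l}u_m\Big)^2\le Cs_L\sum_l\Big(\frac1l\sum_{m\le l}u_m\Big)^2\le4Cs_L|u|^2 .
\]
Thus $\mu_2\le4Cs_L$. Interlacing with the first $2\times2$ principal submatrix gives $\mu_2\ge cs_L$.

If $\sigma>1$, the map $q_l\mapsto q_{l+1}$ is increasing and bounded, and lies above the diagonal near zero. So $q_l\asymp1$ and $\kappa_l\asymp1$. The $s_l$ grow geometrically, and $\mu_1\le\operatorname{tr}\cG\le Cs_L$. Interlacing with the last $2\times2$ principal submatrix gives $\mu_2\ge cs_L$.

\emph{Part 3.} By \eqref{eq:inv}, $\mathcal N_L(\lambda)$ is the number of eigenvalues at most $1/\lambda$ of the form
\[
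\mathcal E(u)=a_0u_1^2+\sum_{l<L}a_l(u_{l+1}-u_l)^2,\qquad a_0=\frac{s_L}{s_1}\asymp1,\quad a_l=\frac{s_L}{s_l\kappa_l}\asymp l^2 .
\]
By \eqref{eq:kappa}, $a_l/(6l^2)\to1$ as $l\to\infty$, uniformly in $L>l$.

Fix a large $l_0$, and impose $u_l=0$ for $l\le l_0$ and for $l=L$. This changes the count by at most $l_0+1$. We compare with the form $6\int_{l_0}^Lt^2U'(t)^2dt$ on $L^2(l_0,L)$, with zero boundary values. Put $\Lambda=\log(L/l_0)$. The eigenfunctions and eigenvalues of this form are
\[
t^{-1/2}\sin\big(\pi j\log(t/l_0)/\Lambda\big)\qquad\text{and}\qquad 6\big(\tfrac14+\pi^2j^2/\Lambda^2\big),\qquad j\ge1 .
\]
Pass from $u$ to $U$ by linear interpolation, and from $U$ to $u$ by sampling at the integers. Each map increases the energy by a factor of at most $1+o(1)$ as $l_0\to\infty$. Each changes the norm by at most $C(\int U'^2)^{1/2}$, which is at most $C/l_0$ times the square root of the energy. Given $\varepsilon>0$, take $l_0$ large. The min--max principle then places the discrete count at $1/\lambda$ between the continuous counts at $(1-\varepsilon)/\lambda$ and $(1+\varepsilon)/\lambda$. Letting $L\to\infty$ and then $\varepsilon\to0$ proves \eqref{eq:law}.

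For the uniform estimate, split $\{1,\dots,L\}$ into blocks $[2^k,2^{k+1})$, merging an incomplete last block with the previous one. Block $k$ has size $m_k\asymp2^k$, and the coefficients that touch it are comparable to $m_k^2$. Deleting the terms that join different blocks bounds $\mathcal E$ below by a direct sum of scaled Neumann path Laplacians. Their eigenvalues are at least $ci^2$ for $0\le i<m_k$. Applying $(u-v)^2\le2u^2+2v^2$ to those terms bounds $\mathcal E$ above by scaled Dirichlet path Laplacians. Their eigenvalues are at most $Ci^2$ for $1\le i\le m_k$. For $L^{-2}\le\lambda\le c$, we conclude that
\[
\mathcal N_L(\lambda)\asymp\sum_k\min(m_k,\lambda^{-1/2})\asymp\lambda^{-1/2}\log(2L\sqrt\lambda).\qedhere
\]
\end{proof}

\subsection{Progressive Sharpening}

Once the companion does better than the zero predictor, its gradient can be small only where its curvature is large.

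\begin{lemma}\label{lem:land}
Let $\hat S(W)=\|\E[\hat h^{L-1}(\hat h^{L-1})^\top]\|$. Then $\hat S\ge\beta_{L-1}^2$. For each $c_0>0$ there is $c>0$ such that, for all $W$,
\[
\hL(W)\le\tfrac12\E|y|^2-c_0\quad\Longrightarrow\quad\|\nabla\hL(W)\|_F\ge c\,\hat S(W)^{-3/2}.
\]
\end{lemma}

\begin{proof}
With $\beta_0=1$, we have
\[
\E[\hat h^{L-1}(\hat h^{L-1})^\top]\succeq\alpha_{L-1}^2\beta_{L-2}^2\,W^{L-1}(W^{L-1})^\top+\beta_{L-1}^2I .
\]
So $\hat S\ge\beta_{L-1}^2$ and $\|W^{L-1}\|\le C\hat S^{1/2}$. The hypothesis and \eqref{eq:comp} give $\|W^L\|_F\le C$. The hypothesis also gives $\E[y^\top\hat F]\ge c_0$, so $c\le\E|\hat F|^2\le\hat S\|W^L\|_F^2$.

Multiplying $W^L$ by $s$ and $W^{L-1}$ by $1/s$ changes only the term $l=L-1$ of \eqref{eq:comp}. Differentiating at $s=1$ yields
\[
\langle\nabla_{W^L}\hL,W^L\rangle-\langle\nabla_{W^{L-1}}\hL,W^{L-1}\rangle=\beta_{L-1}^2\|W^L\|_F^2\ge c/\hat S .
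\]
The matrix $\nabla_{W^{L-1}}\hL$ has the left factor $(W^L)^\top$, so its rank is at most $K$. The left side is therefore at most
\[
\|\nabla\hL\|_F\big(\|W^L\|_F+\sqrt K\,\|W^{L-1}\|\big)\le C\hat S^{1/2}\|\nabla\hL\|_F .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
\emph{Parts 1 and 2.} At initialization $\hL=\frac12\E|y|^2$, and with high probability
\[
\|\nabla\hL(W_0)\|_F=\Big(\prod_{l<L}\alpha_l\Big)\|W_0^{L-1}\cdots W_0^1\Sigma_{yx}^\top\|_F\ge c .
\]
By Lemma~\ref{lem:smooth}, the gradient stays close to its initial value for a time of constant order. So there are constants $c_0,\eta_0>0$ and a bounded time $t_0$ with $\hL(\hat W_{t_0})\le\frac12\E|y|^2-2c_0$. This holds for the flow, and for gradient descent with $\eta\le\eta_0$, where we take $t_0$ to be a multiple of $\eta$.

Since $F$ is linear in $W^L$, the readout blocks of $H$ and $H_o$ coincide. The readout block of $\hat H_o$ has norm $\hat S$. By Theorem~\ref{thm:eq}, on any fixed interval $[0,T]$ and with high probability,
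\[
\lambda_1(H(W_t))\ge\hat S(\hat W_t)-o(1)\ge\tfrac12\hat S(\hat W_t)\ge\tfrac12\beta_{L-1}^2 .
\]
Also $\hat S(\hat W_t)\le C_T$, so the $o(1)$ errors of Theorem~\ref{thm:eq} can be absorbed into the bound of Lemma~\ref{lem:land}. At every $t\le T$ with $\cL(W_t)\le\cL(W_{t_0})$, we get
\begin{equation}\label{eq:key}
\|\nabla\cL(W_t)\|_F^2\ge c\,\lambda_1(H(W_t))^{-3},
\end{equation}
with $c$ independent of $T$ and $\eta$.

For the flow, the loss decreases and $\int\|\nabla\cL\|_F^2\,dt\le\cL(W_0)\le C$. Integrating \eqref{eq:key} over $[t_0,T]$, and using the lower bound on the sharpness over $[0,t_0]$, proves part 1.

For gradient descent, suppose that the sharpness stays at most $(2-\varepsilon)/\eta$ on the interpolated path. By Taylor's formula, each step lowers the loss by at least $\frac12\varepsilon\eta\|\nabla\cL\|_F^2$. After time $t_0$ this is at least $c\varepsilon\eta^4$, by \eqref{eq:key}. The loss is nonnegative, so this cannot continue for $C\varepsilon^{-1}\eta^{-4}$ steps. That number does not depend on $n$, so Theorem~\ref{thm:eq} covers all of these steps. This proves part 2.

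\emph{Part 3.} By Theorem~\ref{thm:eq} it suffices to treat the companion. Choose bases in which $\Sigma_{yx}$ is rectangular diagonal with positive diagonal, and $W_0^l=\sigma I$ for $l<L$. The readout is still zero. At diagonal weights the gradient of \eqref{eq:comp} is diagonal, so the flow decouples, as in \cite{saxe}. Entries with index $j>K$ do not move. The entries $w_1,\dots,w_L$ belonging to a singular value $\rho$ follow gradient flow on
\[
\ell=\tfrac12(p_0-\rho)^2+\tfrac12\sum_{k=1}^{L-1}\beta_k^2p_k^2,\qquad p_k=w_L\prod_{m=k+1}^{L-1}\alpha_mw_m .
\]
We have $w_l\,\partial_l\ell=(p_0-\rho)p_0+\sum_{1\le k<l}\beta_k^2p_k^2$. For $l<L$, the imbalance $D_l=w_l^2-w_L^2$ therefore obeys
\begin{equation}\label{eq:bal}
\dot D_l=2\sum_{k=l}^{L-1}\beta_k^2p_k^2,\qquad D_l(0)=\sigma^2 .
\end{equation}
(For the identity activation the right side vanishes. Boundedness of $p_0$ then bounds all the weights.)

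By \eqref{eq:bal}, $D_l\ge\sigma^2$. The loss bounds $w_L$, so $w_l^2\asymp D_l$. The initial gradient is nonzero, so for $t\ge1$ we have $\ell(t)\le\ell(1)<\rho^2/2$ and hence $p_0\asymp1$. It follows that $p_k^2\asymp(D_1\cdots D_k)^{-1}$. The sum in \eqref{eq:bal} is then comparable to its first term, and
\[
\frac{d}{dt}D_l^2\asymp(D_1\cdots D_{l-1})^{-1}.
\]
Induction on $l$ gives, for $t\ge1$,
\[
D_l\asymp t^{2^{-l}},\qquad D_1\cdots D_l\asymp t^{1-2^{-l}} .
\]

In particular $\sum_{k\ge1}\beta_k^2p_k^2\asymp t^{-1/2}$, so $\ell\ge ct^{-1/2}$. Also $|w_L\partial_L\ell|\ge c|p_0-\rho|-Ct^{-1/2}$, and $w_L$ is bounded. Hence
\[
\dot\ell\le-(\partial_L\ell)^2\le-c\ell+Ct^{-1/2},
\]
which gives $\ell\le Ct^{-1/2}$. Summing over the $K$ modes proves the claim about the loss.

As in the proof of Theorem~\ref{thm:cas}, the nonzero part of $\hat H_o$ splits into $L\times L$ blocks indexed by $i\le K$ and $j\le n$. The recursion for $\hat h^l$ gives
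\[
\E(\hat h_j^l)^2\asymp t^{1-2^{-l}}\quad(j\le K),\qquad\qquad \E(\hat h_j^l)^2\asymp1\quad(j>K).
\]
For $l<L$, the $l$th diagonal entry of block $(i,j)$ is $\alpha_l^2p_l^2\,\E(\hat h_j^{l-1})^2$, with $p_l$ taken from mode $i$. This is bounded. The last diagonal entry is $\E(\hat h_j^{L-1})^2$.

The $K^2$ coordinates $W^L_{ij}$ with $i,j\le K$ thus give a diagonal principal submatrix with entries comparable to $t^{1-2^{1-L}}$. Every block has trace at most $Ct^{1-2^{1-L}}$. Together these bound the first $K^2$ eigenvalues from both sides. After those coordinates are deleted, every block has bounded trace, so interlacing gives $\lambda_{K^2+1}\le C$. Finally, the readout block has dimension $Kn$ and is at least $\beta_{L-1}^2I$, so $\lambda_{K^2+1}\ge c$.
\end{proof}

\end{document}
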